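# Game-to-Real Gap under Shared Centralities: A Cube-Root Law for Undirected Networks of Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each player plans with its own model of a game, realized costs differ from predicted costs. Ferguson, Maheshwari, Wu, and Sastry call this difference the game-to-real gap, and show by example that Bonacich centrality does not explain it. We determine, up to constant factors, how much of the gap is left unexplained. We study $n$-player quadratic games with scalar actions and bounded shocks, in which every conjectured network is undirected and nonnegative. The players agree on each link weight and each Bonacich centrality up to a relative error $\delta$, and on each shock up to $\delta$. In units of a player's squared centrality, which is the scale of its predicted cost, the worst-case gap has order $\min\{1,\delta n^{1/3},\delta\sqrt{\ln(n/\sigma)}\}$ for large $n$ and any stability margin $\sigma\le1/4$. With no restriction on the margin, the worst-case sum of absolute gaps, divided by the sum of squared centralities, has order $\min\{1,\delta\sqrt{\ln n}\}$. The main tool is a sharp perturbation bound for resistor networks: relative errors $\eta$ in the conductances move voltages in $[-1,1]$ by $O(\eta n^{1/3})$, where the spanning-forest argument gives $O(\eta n)$.

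## I. Introduction

Agents who must commit to an action in advance often compute an equilibrium of a model and play their part of it. If their models differ, the resulting joint action may be one that nobody predicted. Ferguson et al. [1] measure the consequence by the *game-to-real gap*, a player's realized cost minus its predicted cost. For quadratic network games, they show that small disagreements can produce unbounded gaps. Their upper bounds grow like $\sigma^{-2}$ for misspecified shocks and $\sigma^{-3}$ for a misspecified interaction strength, where $\sigma$ is the least singular value of $I-P$ and $P$ is the interaction matrix. They also give a ten-player example in which Bonacich centrality [2], [3] misidentifies the more harmful error, and they propose matrix-valued centralities in its place.

This raises a quantitative question. The Bonacich vector is the equilibrium response to a uniform shock, so players who have calibrated their models to that response agree on it. If they also nearly agree on every link, how large can the gap be under a different shock? The answer tells us how far the bounds of [1] can be improved using ordinary centralities, and where that improvement stops.

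Existing estimates for misspecified network games pass through a monotonicity constant or the norm of an inverse matrix. This is true of [1], of equilibrium sensitivity analysis [4], and of the Berk–Nash bounds in [5]. A follow-up to [1] studies stability of dynamic games under misspecification [6]. For Markov chains and resistor networks, there are perturbation bounds that avoid conditioning but grow linearly in the number of states [7], [8, Sec. 7.4]. We know of no earlier bound that is sublinear for arbitrary conductances.

Several of our tools come from other settings. Comparing the second moment of a mass distribution with its spread is the method by which Paterson et al. [9] bounded the overhang of $n$ blocks by $O(n^{1/3})$. Their moves occur one at a time and preserve the center of mass; we extend the method to electrical flows, which lack this structure. Our logarithmic bound uses the entropy method for harmonic functions [10], and is related in spirit to the localization of electrical flows [11], [12]. Biasing a random walk by perturbing conductances, as our constructions do, goes back to [13]–[15].

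Our results concern scalar actions, bounded shocks, and undirected nonnegative conjectures that are *aligned* in the sense of Section II. In Section III-B, we construct games with large gaps although all players agree exactly on the shock and on the Bonacich centralities (Theorem 1). In one construction they agree on every isomorphism-invariant node centrality. In Section III-C, we prove matching upper bounds (Theorem 2) from a new estimate for resistor networks (Theorem 3). In Section III-D, we show that neither agreement on centralities nor symmetry can be dropped.

## II. Modeling Aligned Conjectures

Let $N=\{1,\dots,n\}$ with $n\ge2$. A superscript $(i)$ marks an object conjectured by player $i$. Inequalities between vectors or matrices are entrywise.

### A. Conjectured games and the gap

We use the model of [1] with scalar actions. Player $i$ conjectures an interaction matrix $P^{(i)}$ and a shock $\epsilon^{(i)}$, and knows its own cost
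$$J_i(u)=\tfrac12u_i^2-u_i\Big(\sum_jP^{(i)}_{ij}u_j+\epsilon^{(i)}_i\Big).$$

**Assumption 1.** Each $P^{(i)}$ is symmetric and nonnegative, has zero diagonal, and satisfies $\lambda_{\max}(P^{(i)})<1$. Each shock satisfies $\|\epsilon^{(i)}\|_\infty\le1$.

Thus each conjecture is a game of strategic complements as in [3]. The conjectures have *margin* $\sigma$ if $\lambda_{\max}(P^{(i)})\le1-\sigma$ for all $i$, that is, if $\sigma_{\min}(I-P^{(i)})\ge\sigma$.

Player $i$ predicts the Nash equilibrium $u^{(i)}=(I-P^{(i)})^{-1}\epsilon^{(i)}$, and the realized joint action is $u^\circ=(u_1^{(1)},\dots,u_n^{(n)})$. The game-to-real gap of player $i$ is
$$\Delta_i:=J_i(u^\circ)-J_i(u^{(i)})=u_i^{(i)}\sum_jP^{(i)}_{ij}\big(u_j^{(i)}-u_j^{(j)}\big).\tag{1}$$

### B. Agreement on links and centralities

The Bonacich vector conjectured by player $i$ is $\beta^{(i)}=(I-P^{(i)})^{-1}\mathbf 1\ge\mathbf 1$. We write $\beta_i:=\beta_i^{(i)}$.

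**Definition 1.** Let $0<\delta\le1$. Conjectures satisfying Assumption 1 are *$\delta$-aligned* if, for all $i,j\in N$,
$$P^{(j)}\le \mathrm e^{\delta}P^{(i)},\qquad \beta^{(j)}\le \mathrm e^{\delta}\beta^{(i)},\qquad\|\epsilon^{(i)}-\epsilon^{(j)}\|_\infty\le\delta.$$

The predicted cost of player $i$ is $-\frac12(u_i^{(i)})^2$. Its magnitude is at most $\beta_i^2/2$, and it is at least $\beta_i^2/18$ when all shocks lie in $[1/3,1]$. For such shocks, $|\Delta_i|/\beta_i^2$ is within constant factors of the relative error in the player's predicted cost.

## III. Evaluating the Gap under Shared Centralities

### A. Setup: games as resistor networks

A *resistor network* is a finite undirected graph with a conductance $c_{xy}>0$ on each edge. Its vertices are divided into *interior vertices* and *terminals*, and every interior vertex has a path to a terminal. Given values at the terminals, the *voltage* $h$ is their unique extension satisfying
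$$\sum_yc_{xy}(h_y-h_x)=0\quad\text{at each interior }x.\tag{2}$$
Let $\kappa_x$ be the total conductance from an interior vertex $x$ to the terminals.

Consider a game $(P,\epsilon)$ with Bonacich vector $\beta$ and equilibrium $u$. Take the players as interior vertices, with $c_{xy}=\beta_xP_{xy}\beta_y$. Join each player $x$ to its own terminal, of value $\epsilon_x$, by conductance $\kappa_x=\beta_x$. Then
$$h_x=u_x/\beta_x.\tag{3}$$
Indeed, since $P\beta+\mathbf 1=\beta$, the left side of (2) becomes $\beta_x(Pu+\epsilon-u)_x=0$.

### B. Aligned games with large game-to-real gap

We first show what agreement on centralities cannot guarantee.

**Theorem 1.** *There are absolute constants $c_0>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and $\delta\in(0,1]$.*

*(a) For every $\sigma\in(0,1/4]$, there are $\delta$-aligned conjectures with margin $\sigma$ under which some player has*
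$$\Delta_i\ge c_0\,\beta_i^2\min\big\{1,\ \delta n^{1/3},\ \delta\sqrt{\ln(n/\sigma)}\big\}.$$
*If $\sigma\le\exp(-n^{2/3})$, this holds for at least $c_0n$ players. Only two networks are conjectured, and for each player there is an isomorphism between them that fixes that player.*

*(b) There are $\delta$-aligned conjectures with margin $1/\log_2n$ under which*
$$\sum_i|\Delta_i|\ge c_0\min\big\{1,\ \delta\sqrt{\ln n}\big\}\sum_i\beta_i^2.$$

*In both parts, all players conjecture the same Bonacich vector and the same shock, whose entries lie in $[1/3,1]$.*

The proof is in the Appendix; we have not optimized the constants. By the last statement of (a), the two conjectures give each player the same value of any isomorphism-invariant node centrality. No such measure detects the disagreement. Nevertheless, link errors of order $n^{-1/3}$ can make a constant fraction of the players mispredict their costs by a constant relative amount.

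### C. Tight characterization of the game-to-real gap

These constructions are the worst possible, up to constants.

**Theorem 2.** *For $\delta$-aligned conjectures, every player satisfies*
$$|\Delta_i|\le10\,\beta_i^2\min\Big\{1,\ \delta n^{1/3},\ \delta\sqrt{\ln\big(n\|\beta^{(i)}\|_1/\beta_i\big)}\Big\}.\tag{4}$$
*Moreover,*
$$\sum_i|\Delta_i|\le20\min\big\{1,\ \delta\sqrt{\ln n}\big\}\sum_i\beta_i^2.\tag{5}$$

Given $\delta$, a player can evaluate (4) from its own Bonacich vector. With margin $\sigma$ we have $\|\beta^{(i)}\|_1=\mathbf 1^\top(I-P^{(i)})^{-1}\mathbf 1\le n/\sigma$, so the logarithm in (4) is at most $2\ln(n/\sigma)$. The two theorems therefore give the following.

**Corollary 1.** *Let $n\ge n_0$, $\delta\in(0,1]$, and $\sigma\in(0,1/4]$. Over $\delta$-aligned conjectures with margin $\sigma$,*
$$\sup\ \max_i\frac{|\Delta_i|}{\beta_i^2}=\Theta\Big(\min\big\{1,\ \delta n^{1/3},\ \delta\sqrt{\ln(n/\sigma)}\big\}\Big).$$
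*Over all $\delta$-aligned conjectures,*
$$\sup\ \frac{\sum_i|\Delta_i|}{\sum_i\beta_i^2}=\Theta\Big(\min\big\{1,\ \delta\sqrt{\ln n}\big\}\Big).$$
*The implied constants are absolute.*

#### 1) Sensitivity of voltages

Theorem 2 rests on the next estimate, which places no restriction on degrees or on the range of the conductances.

**Theorem 3.** *Consider two resistor networks on the same graph, with the same $n$ interior vertices and the same terminal values in $[-1,1]$. Suppose their conductances satisfy $|\ln(c'_{xy}/c_{xy})|\le\eta$ on every edge. Then at every interior vertex $j$,*
$$|h_j-h'_j|\le\eta\,(9n/8)^{1/3}.$$
*If both networks satisfy $\sum_x\kappa_x\le R\kappa_j$, then also*
$$|h_j-h_j'|\le\eta\sqrt{1+\tfrac12\ln R}.$$

*Proof.* Discard the interior vertices that cannot be reached from $j$ without passing through a terminal. This preserves $h_j$, $h'_j$, and the hypothesis on $R$.

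**Step 1: reduction to one network.** Let $g$ vanish at the terminals and satisfy
$$\sum_yc_{xy}(g_x-g_y)=\mathbb 1\{x=j\}\quad\text{at each interior }x.$$
The maximum principle gives $|h|\le1$, and $0<g_x\le g_j$ at interior vertices. For a terminal $y$, put $\nu_y=\sum_xc_{xy}g_x\ge0$. By symmetry of $c$, every function $\psi$ on the vertices satisfies
$$\sum_xg_x\sum_yc_{xy}(\psi_y-\psi_x)=\sum_{y\text{ terminal}}\nu_y\psi_y-\psi_j.\tag{6}$$
Taking $\psi=1$ gives $\sum_x\kappa_xg_x=\sum_y\nu_y=1$. Taking $\psi=h^2$ and using (2) gives
$$\sum_{\{x,y\}}c_{xy}(g_x+g_y)(h_x-h_y)^2\le1.\tag{7}$$

Interpolate between the networks by $c_{xy}(s)=c_{xy}^{1-s}(c'_{xy})^s$ for $s\in[0,1]$. Differentiating (2) in $s$ and applying (6) to $\psi=\dot h$ gives
$$\dot h_j=\sum_{\{x,y\}}\dot c_{xy}(g_x-g_y)(h_y-h_x).$$
Hence $|\dot h_j|\le\eta V$, where
$$V:=\sum_{\{x,y\}}c_{xy}|g_x-g_y|\,|h_x-h_y|.$$
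By Hölder's inequality, $\sum_x\kappa_x\le R\kappa_j$ holds along the interpolation whenever $j$ has a single terminal edge. If $j$ has several, we use instead the following observation, which covers all cases. In Step 2, $R$ enters only through the bound $g_j\sum_x\kappa_x\le R$. Since $g_j\le 1/\kappa_j$, it suffices that $\kappa_j(s)=\kappa_j^{1-s}(\kappa_j')^s$, and Step 5 arranges this. We first bound $V$ in a fixed network.

**Step 2: the logarithmic bound.** By (7) and Cauchy–Schwarz,
$$V^2\le\sum_{\{x,y\}}c_{xy}\frac{(g_x-g_y)^2}{g_x+g_y},$$
where edges between two terminals are omitted. Edges to terminals contribute $\sum_x\kappa_xg_x=1$. For $a,b>0$ we have $(a-b)^2/(a+b)\le\frac12(a-b)\ln(a/b)$. Summing by parts and applying Jensen's inequality, the interior edges therefore contribute at most
$$\tfrac12\sum_x\kappa_xg_x\ln\frac{g_j}{g_x}\le\tfrac12\ln\Big(g_j\sum_x\kappa_x\Big)\le\tfrac12\ln\frac{\sum_x\kappa_x}{\kappa_j}.$$
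Thus $V^2\le1+\frac12\ln R$ whenever $\sum_x\kappa_x\le R\kappa_j$.

**Step 3: decomposition into fans.** Call $e=(x,y)$ an *arc* if $\{x,y\}$ is an edge and $g_x>g_y$. Define its flow, displacement, and velocity by
$$f_e=c_{xy}(g_x-g_y),\qquad d_e=h_y-h_x,\qquad v_e=\frac{d_e}{g_x-g_y}.$$
Group the arcs with $d_e\ne0$ by their tail and the sign of $d_e$, and call the groups *fans*. Every tail is interior, so there are at most $2n$ fans. For a fan $F$, let $\phi(s)=\sum_{e\in F}f_e\mathbb 1\{|d_e|>s\}$ for $s\ge0$, and put
$$V_F=\int\phi=\sum_{e\in F}f_e|d_e|,\qquad A_F=\int2s\,\phi(s)\,ds=\sum_{e\in F}f_ed_e^2,$$
$$B_F=\int\phi^2=\sum_{e,e'\in F}f_ef_{e'}\min\{|d_e|,|d_{e'}|\}.$$
For $\rho>0$, the inequality $1\le(1-s/\rho)_++s/\rho$ and Cauchy–Schwarz give
$$V_F\le\sqrt{\rho B_F/3}+A_F/(2\rho).$$
Minimizing over $\rho$ gives the Carlson-type inequality $V_F^3\le\frac98A_FB_F$. By (7), $\sum_FA_F\le1$. We show in Step 4 that
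$$\sum_FB_F\le\tfrac12.\tag{8}$$
Hölder's inequality then gives
$$V=\sum_FV_F\le\Big(\tfrac98\cdot2n\cdot1\cdot\tfrac12\Big)^{1/3}=(9n/8)^{1/3},$$
and integrating over $s$ proves the first claim.

**Step 4: proof of (8).** We lower a level $t$ from $g_j$ to $0$ and regard each arc $e=(x,y)$ as a particle of mass $f_e$ traveling from $h_x$ to $h_y$. For $t<g_x$, its position is
$$p_e(t)=h_x+v_e\big(g_x-\max\{t,g_y\}\big).$$
Call $e$ *active* if $g_y<t<g_x$. When $t$ is not a value of $g$, define the spread
$$S(t)=\sum_{e,e'\text{ active}}f_ef_{e'}\,|p_e(t)-p_{e'}(t)|.$$
At each interior $x\ne j$, inflow equals outflow. So as $t$ crosses $g_x$, the mass arriving at $h_x$ is replaced by an equal mass leaving $h_x$. Hence $S$ extends to a continuous piecewise linear function on $(0,g_j)$, and the total active mass is always $\sum_y\nu_y=1$.

A probability distribution on $[-1,1]$ with distribution function $\Phi$ has spread $\int2\Phi(1-\Phi)\le1$. Thus $0\le S\le1$ and $\int_0^{g_j}(-S')\,dt\le1$. With the convention $\operatorname{sgn}0=0$, for all but finitely many $t$,
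$$-S'(t)=2\sum_{e\text{ active}}f_e\,I_t(p_e(t)),\qquad I_t(z):=\sum_{e'\text{ active}}f_{e'}v_{e'}\operatorname{sgn}(p_{e'}(t)-z).\tag{9}$$

Multiply (2) by $\operatorname{sgn}(h_x-z)$, sum over all $x$ with $g_x>t$, and subtract the result from $I_t(z)$. An edge with both ends above level $t$ then contributes
$$c_{xy}(h_y-h_x)\big[\operatorname{sgn}(h_y-z)-\operatorname{sgn}(h_x-z)\big]\ge0.$$
Drop those with $g_x=g_y$. Since $f_{e'}v_{e'}=c_{xy}(h_y-h_x)$ for an arc $e'=(x,y)$, we obtain
$$I_t(z)\ge\sum_{e'=(x,y):\,g_x>t}f_{e'}v_{e'}\big[\operatorname{sgn}(p_{e'}(t)-z)-\operatorname{sgn}(h_x-z)\big].\tag{10}$$
Every term on the right is nonnegative.

Substitute (10) into (9), and keep only the ordered pairs $(e,e')$ lying in a common fan. Suppose the fan has tail $x$ and positive displacements; the negative case is symmetric. Let $m=\min\{d_e,d_{e'}\}$. On the interval $g_x-m/v_e<t<g_x$, the arc $e$ is active and $0<p_e(t)-h_x<m$. On this interval the bracket in (10), at $z=p_e(t)$, equals $2$ if $v_{e'}>v_e$ and $1$ if $v_{e'}=v_e$.

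The pair therefore contributes to $\frac12\int(-S')$ at least $2f_ef_{e'}m$ in the first case, and at least $f_ef_{e'}m$ in the second. The second case includes $e=e'$. Summing over ordered pairs gives $\sum_FB_F\le\frac12\int(-S')\le\frac12$, which is (8).

**Step 5: the second claim.** If $j$ has one terminal edge, Steps 1 and 2 prove the second claim. Otherwise, merge the terminal edges at $j$ into one edge of conductance $\kappa_j$, ending at a new terminal whose value $\theta$ is the conductance-weighted mean of their terminal values. This changes no interior voltage in either network.

Interpolate the conductances of the merged networks geometrically, so that Hölder's inequality gives $\sum_x\kappa_x(s)\le R\kappa_j(s)$. Let $\theta(s)$ and $\upsilon(s)$ be the mean and variance of the original terminal values at $j$ under weights proportional to $c_{jy}^{1-s}(c'_{jy})^s$, and give the new terminal the value $\theta(s)$. Its derivative is the covariance of those values with $\ln(c'_{jy}/c_{jy})$. If $\bar\eta=\ln(\kappa_j'/\kappa_j)$, then by (6) the merged edge contributes
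$$\kappa_jg_j\big[\bar\eta(\theta-h_j)+\dot\theta\big]$$
to $\dot h_j$. We are free to reparametrize the path $\theta(s)$, and do so as follows.

Write $\mu(t)$ for the mean of $\ln(c'_{jy}/c_{jy})$ under the weights at parameter $t$. Then $\int_0^1\mu=\bar\eta$ and $|\theta'(t)|\le\sqrt{\upsilon(t)}\sqrt{\eta^2-\mu(t)^2}$. Since $\upsilon\le1-\theta^2$, Jensen's inequality shows that $\arcsin\theta$ changes in total by at most $\sqrt{\eta^2-\bar\eta^2}$. Replace $\theta(s)$ by the path with the same endpoints along which $\arcsin\theta$ is linear. Then $|\dot\theta|\le\sqrt{\eta^2-\bar\eta^2}\sqrt{1-\theta^2}$, so the contribution above is at most
$$\eta\,\kappa_jg_j\sqrt{(\theta-h_j)^2+1-\theta^2}$$
in absolute value. The derivation of (7) leaves a slack of at least $\kappa_jg_j(1-\theta^2)$. Hence (7) remains true with $(\theta-h_j)^2$ replaced by $(\theta-h_j)^2+1-\theta^2$ on the merged edge. Step 2 now gives $|\dot h_j|\le\eta\sqrt{1+\frac12\ln R}$, as required. ∎

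In the networks of Section III-A each player has exactly one terminal edge, so Step 5 is not needed for games. The order $n^{1/3}$ in Theorem 3 is optimal, by (3) and inequality (14) of the Appendix applied to the construction for Theorem 1(a).

#### 2) From voltages to costs

*Proof of Theorem 2.* Fix $i$ and write $b=\beta^{(i)}$, so that $b_i=\beta_i$. The resistor networks of players $i$ and $j$ have the same graph, and their conductances agree within a factor $\mathrm e^{3\delta}$. Both satisfy the second hypothesis of Theorem 3 at $j$, with $R=\mathrm e^2\|b\|_1/b_j$. By the maximum principle, changing the terminal values by at most $\delta$ changes the voltage by at most $\delta$. Therefore
$$|h_j^{(i)}-h_j^{(j)}|\le\delta+3\delta\Lambda_j,\qquad\Lambda_j:=\min\big\{(9n/8)^{1/3},\ \Psi(\|b\|_1/b_j)\big\},$$
where $\Psi(y)=\sqrt{2+\frac12\ln y}$. Also, $|\beta_j^{(j)}-b_j|\le(\mathrm e^\delta-1)b_j\le2\delta b_j$. By (3),
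$$|u_j^{(i)}-u_j^{(j)}|\le b_j\min\{4,\ 3\delta(1+\Lambda_j)\},$$
where the first bound uses only $|u_j^{(i)}|\le b_j$ and $|u_j^{(j)}|\le\mathrm e\,b_j$.

The weights $q_j=P^{(i)}_{ij}b_j/\beta_i$ sum to $1-1/\beta_i$. Substituting into (1),
$$|\Delta_i|\le\beta_i^2\min\Big\{4,\ 3\delta\Big(1+\sum_jq_j\Lambda_j\Big)\Big\}.\tag{11}$$
This gives the first two bounds in (4).

For the third, place the remaining weight $1/\beta_i$ at the point $\|b\|_1$ and use concavity of $\Psi$. Since $P^{(i)}_{ij}<1$ and $P^{(i)}_{ii}=0$,
$$\sum_jq_j\Psi\Big(\frac{\|b\|_1}{b_j}\Big)\le\Psi\Big(\frac{\|b\|_1}{\beta_i}\Big(1+\sum_jP_{ij}^{(i)}\Big)\Big)\le\Psi\Big(\frac{n\|b\|_1}{\beta_i}\Big).$$
As $3(1+\sqrt{2+Y/2})\le10\sqrt Y$ for $Y\ge\ln2$, this and (11) complete the proof of (4).

For (5), note that $\|\beta^{(i)}\|_1\le\mathrm e\sum_k\beta_k$. Apply Jensen's inequality to the third bound in (4), with weights $\beta_i^2/\sum_k\beta_k^2$:
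$$\frac{\sum_i|\Delta_i|}{\sum_i\beta_i^2}\le10\delta\sqrt{\ln\frac{\mathrm e\,n(\sum_k\beta_k)^2}{\sum_k\beta_k^2}}\le10\delta\sqrt{\ln(\mathrm e\,n^2)}\le20\delta\sqrt{\ln n}.$$
The constant bound in (5) follows directly from (4). ∎

### D. Examples

The following two examples each drop one hypothesis of Theorem 2.

#### 1) Disagreement on centralities

Take two players with $\epsilon=\mathbf 1$, who conjecture link weights $1-\sigma$ and $1-2\sigma$. Their relative disagreement on the link tends to zero with $\sigma$. However, $\beta_1=1/\sigma$ and $\Delta_1=\frac12(1-\sigma)\beta_1^2$. Agreement on links alone therefore gives no vanishing bound, even for $n=2$.

#### 2) Directed conjectures

Place $n\ge6$ players on the cycle $\mathbb Z_n$. Let $\omega=2\pi/n$, $\tau=\frac13\min\{\delta,1/n\}$, and $\epsilon_z=(2+\sin\omega z)/3$. Define
$$P^\pm_{z,z+s}=\tfrac12(1-n^{-2})(1\pm s\tau),\qquad s\in\{-1,1\}.$$
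Both matrices have Bonacich vector $n^2\mathbf 1$, and their symmetric parts have largest eigenvalue $1-n^{-2}$. They satisfy the three inequalities of Definition 1. A Fourier calculation gives
$$u_z^+-u_z^-=\frac{2n^2}3\cdot\frac{\zeta\cos\omega z}{\xi^2+\zeta^2},$$
where $\xi=1+(n^2-1)(1-\cos\omega)\in[1,21]$ and $\zeta=(n^2-1)\tau\sin\omega\in[3n\tau,3]$.

If player $0$ conjectures $P^+$ and the others conjecture $P^-$, then (1) gives $\Delta_0/\beta_0^2=\Omega(\min\{1,\delta n\})$. Symmetry is thus needed to reduce $n$ to $n^{1/3}$.

## IV. Conclusion

For aligned conjectures on undirected networks of complements, Bonacich centralities control the game-to-real gap however close the game is to instability. The misalignment can be amplified by a factor of order $n^{1/3}$ for an individual and $\sqrt{\ln n}$ in total, and neither order can be improved. The best constants remain open, as do the corresponding questions for constrained actions and for vector actions with general interaction blocks.

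## Appendix

Both constructions replace each node of a base network by a ring of players. The players disagree slightly about the direction in which influence rotates around the rings.

### A. Lifting a base network

Let $Q$ be a symmetric nonnegative matrix on a finite set $\mathcal A$, with zero diagonal and $\lambda_{\max}(Q)<1$. Put $\gamma=(I-Q)^{-1}\mathbf 1$. Label each edge of $Q$ as *sloped* or *flat*. A *height function* $\ell:\mathcal A\to\mathbb Z$ changes by $\pm1$ across sloped edges and is constant across flat edges.

Fix an integer $k\ge8$ and set
$$w=\lceil40\sqrt k\rceil,\qquad\omega=\frac{2\pi}w,\qquad\varphi=\frac{\min\{1,\delta\sqrt k\}}{24k},\qquad\tau=\frac{\tan\varphi}{\tan\omega}.$$
Since $\omega\ge1/(8\sqrt k)$, we have $\varphi\le\delta\omega/3$. Convexity of the tangent gives $\tau\le\delta/3$, so $(1+\tau)/(1-\tau)\le\mathrm e^\delta$.

Define a symmetric matrix $P^\ell$ on the player set $\mathcal A\times\mathbb Z_w$ as follows. A flat edge $\{a,b\}$ joins $(a,z)$ to $(b,z)$ with weight $Q_{ab}$. A sloped edge joins $(a,z)$ to $(b,z+s)$, for $s=\pm1$, with weight
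$$\tfrac12Q_{ab}\big(1+\tau s\,(\ell(b)-\ell(a))\big).\tag{12}$$
On functions that do not depend on $z$, the matrix $P^\ell$ acts as $Q$. Its powers therefore have the same row sums as those of $Q$. It follows that $\lambda_{\max}(P^\ell)=\lambda_{\max}(Q)$ and that $(a,z)$ has Bonacich centrality $\gamma_a$.

Assign to each $a\in\mathcal A$ a height function $\ell_a$ whose values lie in an interval of length $k$. Player $(a,z)$ conjectures $P^{\ell_a}$, and all players conjecture the shock $\epsilon_{(a,z)}=(2+\sin\omega z)/3$. These conjectures are $\delta$-aligned.

Consider the walk on $\mathcal A$ that, from $a$, moves to $b$ with probability $Q_{ab}\gamma_b/\gamma_a$ and stops with probability $1/\gamma_a$. For a walk started at $b$, let $X$ be its final position, let $T$ count its crossings of sloped edges, and put $D^\ell=\ell(X)-\ell(b)$.

**Lemma 1.** *Suppose $\gamma_a\ge2$ and every neighbor $b$ of $a$ satisfies*
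$$\mathbb E_bT\le3k,\qquad\mathbb E_b\big[D^{\ell_a}-D^{\ell_b}\big]\ge k/4.$$
*Then for at least $w/5$ values of $z$,*
$$\Delta_{(a,z)}\ge2^{-14}\gamma_a^2\min\{1,\delta\sqrt k\}.$$

*Proof.* Write $\cos\omega+\mathrm i\tau\sin\omega=r\mathrm e^{\mathrm i\varphi}$. Then $1\ge r\ge\cos\omega\ge1-1/(80k)$. On functions of the form $\psi(a)\mathrm e^{\mathrm i\omega z}$, the weights (12) act as $Q_{ab}\,r\mathrm e^{\mathrm i\varphi(\ell(b)-\ell(a))}$.

The probability that the walk follows a given path from $b$ and then stops is the product of the entries of $Q$ along the path, divided by $\gamma_b$. The Neumann series for the equilibrium of $P^\ell$ therefore reads
$$u^\ell_{(b,z)}=\frac{\gamma_b}3\Big(2+\mathbb E_b\big[r^T\sin(\omega z+\varphi D^\ell)\big]\Big).\tag{13}$$

Let $D=D^{\ell_a}-D^{\ell_b}$, so $|D|\le2k$. Since $1-r^T\le T/(80k)$,
$$\mathbb E_b[r^TD]\ge\frac k4-\frac{2k\cdot3k}{80k}\ge\frac k6.$$
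Take an integer $z$ with $|z|\le w/8$; there are at least $w/5$ of these. Every neighbor $(b,z')$ of $(a,z)$ has $\cos\omega z'\ge\frac12$. Apply $|\sin(x+y)-\sin x-y\cos x|\le y^2/2$ in (13). Because $\varphi k\le1/24$,
$$u^{\ell_a}_{(b,z')}-u^{\ell_b}_{(b,z')}\ge\frac{\gamma_b}3\Big(\frac{\varphi k}{12}-\varphi^2k^2\Big)\ge\frac{\gamma_b\,\varphi k}{72}.\tag{14}$$
Finally, $u^{\ell_a}_{(a,z)}\ge\gamma_a/3$ and $\sum_bQ_{ab}\gamma_b=\gamma_a-1\ge\gamma_a/2$. By (1), the gap is at least $\gamma_a^2\varphi k/432$. The claim follows because $24\cdot432<2^{14}$. ∎

### B. Proof of Theorem 1(a)

**The base network.** Let
$$k=\Big\lfloor\tfrac1{25}\min\{n^{2/3},\ \ln(n/\sigma)\}\Big\rfloor,$$
which is at least $8$ for large $n$. Put $p=3\sigma\le3/4$ and $C_t=100^{k+t}$.

Take a path $0,1,\dots,k$ of sloped edges, and give $\{t-1,t\}$ conductance $C_t$. Attach $m=\lceil C_{k+1}\,p/(1-p)\rceil$ leaves to node $k$ by flat edges of conductance $(1-p)/p^2$. Define $\gamma_a>1$ and $Q$ by
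$$\gamma_a^2-\gamma_a=\sum_bc_{ab},\qquad Q_{ab}=\frac{c_{ab}}{\gamma_a\gamma_b}.$$
Then $Q\gamma=\gamma-\mathbf 1$, and each leaf has $\gamma=1/p$. The walk has transition matrix $W_{ab}=c_{ab}/\gamma_a^2$, which is similar to $Q$.

**The margin.** Let $\psi(t)=10^{k-t}$ on the path and $\psi=\sqrt{1-p}$ on the leaves. We bound the ratio $W\psi/\psi$ at each node.

- At $t<k$, a left step has probability at most $1/100$, so the ratio is at most $1/5$.
- At a leaf, the ratio is $\sqrt{1-p}$.
- At $k$, the leaf edges have total conductance at least $C_{k+1}/p$. A left step thus has probability at most $p/100$, and the ratio is at most $\sqrt{1-p}+p/10$.

Each bound is at most $1-0.4p\le1-\sigma$. Hence $\lambda_{\max}(Q)\le1-\sigma$.

**The walk.** Erase all round trips from $k$ to a leaf and back. Regard a step to a leaf followed by stopping as a step to an absorbing node $k+1$. This step has weight $m(1-p)/p\ge C_{k+1}$.

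In the resulting chain, a right step is at least $100$ times as likely as a left step at every node $t\le k$. The net displacement is at most $k+1$. So the expected number of steps is at most $\frac{101}{99}(k+1)\le2k$, and in particular $\mathbb E_bT\le2k$ for every path node $b$.

At $t<k$, the stopping probability is $1/\gamma_t\le10^{-k}$. The walk therefore stops at such a node with probability at most $(2k+1)10^{-k}\le1/4$. Let $\ell(t)=t$ on the path and $\ell=k$ on the leaves. Then $\mathbb E_b\,\ell(X)\ge3k/4$.

**The conjectures.** Assign $-\ell$ to the odd path nodes and $\ell$ to all other nodes. If $a\le k/2$ is even, then $\gamma_a\ge2$ and each neighbor $b$ satisfies
$$\mathbb E_b\big[D^{\ell_a}-D^{\ell_b}\big]=2\,\mathbb E_bD^\ell\ge2\Big(\frac{3k}4-\frac k2-1\Big)\ge\frac k4.$$
Lemma 1 gives the required gap for at least $(k/4)(w/5)\ge2k^{3/2}$ players. When $\sigma\le\exp(-n^{2/3})$, this number is of order $n$.

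**Size and symmetry.** Since $m\le1+12\sigma C_{k+1}$, the number of players is at most
$$41\sqrt k\,\big(k+2+12\sigma\cdot100^{2k+1}\big)\le52k^{3/2}+\tfrac12\sigma\mathrm e^{25k}\le n.$$
Add isolated players with shock $2/3$ to reach $n$, and give them either conjecture. The reflection $(a,z)\mapsto(a,2z_0-z)$, extended by the identity on isolated players, carries $P^\ell$ to $P^{-\ell}$ and fixes every player $(a,z_0)$. This proves the last statement of (a). ∎

### C. Proof of Theorem 1(b)

Let $k$ be the largest integer with $2^k\lceil40\sqrt k\rceil\le n$. Then $k=\Theta(\ln n)$ and $k\le\log_2n$. Take the hypercube $\mathcal A=\{0,1\}^k$, with all edges sloped and $Q_{ab}=(k-1)/k^2$ on each edge. Then $\gamma=k\mathbf 1$, the margin is $1/k$, and $T$ is geometric with mean $k-1$.

Assign $\ell_a=(-1)^{|a|}\operatorname{dist}(a,\cdot)$, where $|a|$ is the Hamming weight and $\operatorname{dist}$ is the Hamming distance. If $|a|$ is even and $b$ is adjacent to $a$, then
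$$D^{\ell_a}-D^{\ell_b}=\operatorname{dist}(a,X)-1+\operatorname{dist}(b,X)\ge2\operatorname{dist}(b,X)-2.$$
Each step flips a uniformly random coordinate, so
$$\mathbb E_b\operatorname{dist}(b,X)=\frac k2\Big(1-\mathbb E\big[(1-2/k)^T\big]\Big)=\frac k2\Big(1-\frac k{3k-2}\Big)\ge\frac k4.$$
Since $k/2-2\ge k/4$, Lemma 1 applies to half of the base nodes.

Take as many disjoint copies of the lifted network as fit into $n$ players, with each player applying its conjecture to every copy. Make the remaining players isolated, as before. The copies contain at least $n/2$ players, so at least $n/20$ players have gap at least $2^{-14}k^2\min\{1,\delta\sqrt k\}$. Since $\sum_i\beta_i^2\le nk^2$, part (b) follows. ∎
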